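# A One-Step Proof of the Greedy Guarantee for Ordered Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a ranked list depends on which items it contains and on where they are placed. Kleinberg, Ryu, and Tardos introduced *ordered submodularity* to model objectives of this kind, and proved that the greedy algorithm attains at least half of the optimum for every nonnegative ordered-submodular function. Their proof maintains an invariant along a family of hybrid lists, each of which joins a greedy prefix to an optimal suffix.

We give a simpler proof of the full theorem that examines only the first position of the list. Fixing the first greedy choice leaves a shorter problem of the same type, so the guarantee can serve as its own induction hypothesis, and the whole calculation is one line. We also verify directly that user coverage is ordered-submodular, which makes the tightness of the factor 2 self-contained.

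## 1 Introduction

A natural way to build a ranked list is to fill it from the top, always taking the item that raises the objective the most. When the objective depends on order, the classical analyses for submodular set functions do not apply directly. Kleinberg, Ryu, and Tardos [KRT22] identified a condition under which this greedy rule still performs well: replacing an item anywhere in a list should cost no more than that item gained when it was appended. They call such objectives *ordered-submodular*. Their main theorem is that the greedy algorithm is a 2-approximation for this class, and that the factor 2 is tight.

**Motivating applications.** In the *coverage* problem, each user reads a list of movies only to a certain depth, and we want as many users as possible to reach a movie they like. In the *calibration* problem, we want the genres in a list, weighted by rank, to match the tastes of a single user. The guarantees for both problems in [KRT22] are obtained from the same theorem.

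**A recursive proof of the guarantee.** Suppose that the greedy list $A$ begins with $a$, and that a competing list consists of an item $s$ followed by a tail $T$. Our calculation is

$$f(s\|T)+f(\emptyset)\;\le\; f(a\|T)+f(s)\;\le\; f(a\|T)+f(a)\;\le\;2f(A).$$

The first inequality is the definition, and the second is the greedy choice. The third is the statement being proved, applied to the problem that remains once $a$ is in place.

The original proof is already short, so we should be precise about what is saved. We need no indexed family of prefixes and suffixes, no separate invariant on hybrid lists, and no summation or cancellation of marginal gains. The one new ingredient is that fixing a first item preserves ordered submodularity, which holds by substitution. The saving lies in the structure of the argument: if our recursion is unrolled, it invokes the same instances of the definition as the original proof. Appendix A shows that this is unavoidable, since the theorem becomes false if any one of the first $k-1$ of those $k$ instances is dropped.

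## 2 Related work

We begin with the existing proofs for sequences, and then turn to the argument for set functions from which our method is taken.

### 2.1 Existing analyses of the greedy algorithm on sequences

Kleinberg, Ryu, and Tardos (2022) fix a greedy list $a_1\dots a_k$ and an optimal list $s_1\dots s_k$, and prove by induction on $i$ that

$$f(a_1\dots a_i\,s_{i+1}\dots s_k)\;\ge\; f(s_1\dots s_k)-f(a_1\dots a_i).$$

Each step applies the definition at position $i+1$, rearranges the result, and combines it with the invariant and the greedy rule. The theorem is then extracted from the case $i=k$ [KRT22, Proposition 5]. This argument can be rewritten as a telescoping sum, but the sum runs over the same hybrid lists. The same authors restate the theorem in later work, and use an invariant of the same shape to obtain a ratio of $2/3$ for a calibration problem [KRT23]. Wang, Tu, and Gionis (2024) apply the theorem to sequential coverage diversity [WTG24]. We know of no other proof for the full class.

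Asadpour, Niazadeh, Saberi, and Shameli (2020) had earlier proved a tight greedy ratio of $1/2$ for nonnegative combinations of monotone submodular functions of the prefixes of a permutation [ANSS20]. They attribute the coverage case to Ferreira et al., and they also give a $(1-1/e)$-approximation by a different algorithm. Their greedy analysis evaluates each set function on the union of a greedy prefix and an optimal prefix. A general ordered-submodular function comes with no such set functions, so that proof does not cover the theorem considered here.

### 2.2 Recursive analyses for set functions

Fisher, Nemhauser, and Wolsey (1978) established the ratio $1/2$ for greedy maximization of a monotone submodular function over a matroid [FNW78]. Lehmann, Lehmann, and Nisan (2006) prove this ratio for allocating items to submodular bidders by assigning the first item, passing to marginal valuations, and applying induction to the remaining auction [LLN06]. The idea of recursing on the problem left by the first greedy choice is taken from their proof. Our contribution is to observe that ordered submodularity survives this operation, and that its defining inequality at the empty prefix is exactly the step that the recursion needs.

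## 3 Definition of ordered submodularity

Let $f$ be a real-valued function on finite sequences over a finite, nonempty ground set. We write $\|$ for concatenation and $\emptyset$ for the empty sequence, and we identify an element with a sequence of length one. Elements may repeat. This is the convention used in the proof in [KRT22], and it is stated explicitly in [KRT23].

**Definition 1** (Ordered submodularity [KRT22]). The function $f$ is *ordered-submodular* if

$$f(P\|s)-f(P)\;\ge\; f(P\|s\|T)-f(P\|\bar s\|T) \tag{1}$$

for every prefix $P$, every tail $T$, and all elements $s,\bar s$. Either sequence may be empty.

We will use the definition with the negative terms moved across:

$$f(P\|s\|T)+f(P)\;\le\; f(P\|\bar s\|T)+f(P\|s). \tag{2}$$

Taking $\bar s=s$ shows that appending an element never decreases $f$. The optimum over lists of length exactly $k$ is therefore also the optimum over lists of length at most $k$.

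## 4 Analysis of the greedy algorithm

The greedy algorithm starts from $\emptyset$ and repeatedly extends its current list $P$ by an element $x$ that maximizes $f(P\|x)$. We call a list *greedy for $f$* if it can be produced in this way under some breaking of ties.

**Proposition 2.** *Let $f$ be ordered-submodular, let $A$ be a greedy list of length $k$, and let $S$ be any list of length $k$. Then*

$$f(S)+f(\emptyset)\;\le\;2f(A).$$

*In particular, if $f$ is nonnegative, then the greedy algorithm attains at least half of the optimum.*

*Proof.* We use induction on $k$, for all $f$ at once. When $k=0$, the two sides are equal.

For $k\ge1$, write $A=a\|B$ and $S=s\|T$. The function $g(X)=f(a\|X)$ is ordered-submodular, because (2) for $g$ at the prefix $P$ is (2) for $f$ at the prefix $a\|P$. The list $B$ is greedy for $g$, because it consists of the greedy choices made after $a$. Hence

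$$f(s\|T)+f(\emptyset)\;\le\; f(a\|T)+f(s)\;\le\; f(a\|T)+f(a)\;\le\;2f(a\|B),$$

using in turn (2) with $P=\emptyset$, the greedy choice of $a$, and the induction hypothesis $g(T)+g(\emptyset)\le 2g(B)$. ∎

## 5 Application: User coverage

It remains to show that the factor 2 cannot be improved for the greedy algorithm. As in [KRT22], the example comes from the coverage problem. That paper derives the ordered submodularity of coverage from the submodularity of set coverage, together with lemmas on truncation and linear combinations. We check it directly.

### 5.1 Mathematical formulation

A random user has type $u$ with probability $\pi_u$. A user of type $u$ reads the first $\theta_u$ positions, and a showing of movie $m$ interests this user with probability $p_{m,u}$, independently across positions. The user is *covered* if some position that they read interests them. For a list $X=x_1\dots x_n$, this happens with probability

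$$f(X)=\sum_u\pi_u\Bigl(1-\prod_{j=1}^{\min\{\theta_u,n\}}(1-p_{x_j,u})\Bigr). \tag{3}$$

### 5.2 Verification of ordered submodularity

We use the standard device of making all random choices in advance, as in [KKT03]. Draw the user's type, and for each position $j$ draw the set $L_j$ of movies that would interest the user there, with $L_j$ empty for $j>\theta_u$. Let $c(X)=1$ if $x_j\in L_j$ for some $j$, and let $c(X)=0$ otherwise. Since $f$ is the expectation of $c$, it is enough to check (2) for $c$.

**Case 1:** $c(P\|s)=1$. Then $c(P\|s\|T)\le c(P\|s)$. Also $c(P)\le c(P\|\bar s\|T)$, because a covered user stays covered when the list is extended. Adding these inequalities gives (2).

**Case 2:** $c(P\|s)=0$. Then $c(P)=0$, and any position that covers the user in $P\|s\|T$ lies in $T$. Replacing $s$ by $\bar s$ does not affect that position, so $c(P\|s\|T)\le c(P\|\bar s\|T)$, which is (2).

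Together with Proposition 2, this proves the following.

**Theorem 3** ([KRT22, Theorem 6]). *The coverage function (3) is ordered-submodular, and a greedy list achieves at least half of the optimal coverage probability.*

### 5.3 The factor of 2 is tight

We use the two-movie example of [KRT22]; a similar example appears in [ANSS20]. There are two movies, $s$ and $a$, and two equally likely user types. The first type reads one position and likes only $s$. The second reads two positions and likes only $a$. Every $p_{m,u}$ is 0 or 1.

Since $f(a)=f(s)=1/2$, the greedy algorithm may begin with $a$. Every list that begins with $a$ has value $1/2$, while every list that begins with $s\|a$ has value $1$. (If the second type has probability $1/2+\varepsilon$, then the choice of $a$ is forced and the ratio is $1/2+\varepsilon$.)

**Theorem 4** (cf. [KRT22, Theorem 7]). *For every $k\ge2$, there is a nonnegative ordered-submodular function with a greedy list of length $k$ whose value is exactly half of the optimum.*

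## 6 Discussion

The greedy guarantee rests on two features of ordered-submodular functions: the class is closed under fixing a first element, and replacing the first element costs at most its marginal value. Keeping the term $f(\emptyset)$ in the statement is what lets these two facts combine in one line. The value of the first greedy choice becomes the value of the empty list in the remaining problem, so we never have to normalize the function or keep track of accumulated gains.

It would be interesting to know whether the same approach shortens the $2/3$ analysis for calibration in [KRT23]. There the comparison list is modified after each greedy choice, and the main work lies in constructing that modification.

## A Appendix

### A.1 Inequalities that every proof needs

This appendix is not used in the proofs above. It explains why any two proofs of the theorem must share certain instances of the definition.

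Take the ground set $\{0,1\}$, with greedy list $0^k$ and competing list $1^k$. An *instance* of (1) is a choice of $(P,s,\bar s,T)$. Both the original proof and ours, when unrolled, use the instances

$$I_i=(0^{i-1},\,1,\,0,\,1^{k-i}),\qquad i=1,\dots,k.$$

The last of these says only that $f(0^k)\ge f(0^{k-1})$. None of the others can be replaced, even by all the remaining instances together.

**Proposition 5.** *For $1\le i\le k-1$, there is a nonnegative function $f$ on binary sequences that satisfies every instance of (1) other than $I_i$, for which $0^k$ is greedy and $f(1^k)>2f(0^k)$.*

*Proof.* Let $H_j=0^j1^{k-j}$, and let $n(X)$ be the number of ones in $X$. Set $b(X)=1$ if $X\in\{H_0,\dots,H_{i-1}\}$, and $b(X)=0$ otherwise. Define

$$f(X)=\begin{cases}\min\{|X|,k-1\}+\max\{n(X)-1,0\}+b(X)&\text{if }|X|\le k,\\[2pt] 2k&\text{if }|X|>k.\end{cases}$$

Appending an element never decreases $f$. Every list with $b=1$ has at least two ones, so $f(0^{j-1}1)=f(0^j)$ for $1\le j\le k$. Thus $0^k$ is greedy. Its value is $k-1$, whereas $f(1^k)=2k-1$.

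Now consider an instance $(P,s,\bar s,T)$ that violates (1). The left side of (1) is nonnegative, and the right side vanishes if $P\|s\|T$ has length greater than $k$, so this length is at most $k$. Moreover, $T$ is nonempty, since otherwise (1) says only that $f(P\|\bar s)\ge f(P)$.

It follows that $P\|s$ has length at most $k-1$, so the left side is at least $1$. The right side is at most $2$, because changing one entry changes each of the last two terms of $f$ by at most $1$. Both sides are integers, so the left side equals $1$ and the right side equals $2$.

A right side of $2$ forces $s=1$, $\bar s=0$, $b(P\|1\|T)=1$, and $b(P\|0\|T)=0$. A left side of $1$ then forces $P$ to contain no ones, say $P=0^j$. Hence $P\|1\|T=H_j$ with $j\le i-1$, and $P\|0\|T=H_{j+1}$ with $j+1\ge i$. So $j=i-1$, and the violated instance is $I_i$. ∎
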